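# Graphic Lasso: A short proof of clustering accuracy for the Gaussian precision matrix model, with a corrected constant

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy

Hu [1] sorts $K$ categories into $r\ge 2$ groups by solving

$$
\begin{aligned}
\min_{\boldsymbol U,\{\Theta^l\}}\quad & Q(\boldsymbol U,\{\Theta^l\})=\sum_{k=1}^K\left[\operatorname{tr}(S^k\Omega^k)-\log\det\Omega^k\right], \qquad (1)\\
\text{s.t.}\quad & \Omega^k=\sum_{l=1}^r u_{kl}\Theta^l \ \text{ for a membership matrix } \boldsymbol U\in\{0,1\}^{K\times r},\\
& \Theta^1,\dots,\Theta^r\in\mathbb R^{p\times p}\ \text{ distinct and positive definite, with } |\Theta^l|_1<b.
\end{aligned}
$$

As in [1, Lemma 2], $|A|_1$ counts the nonzero entries of $A$.

This note proves the misclassification bound of [1, Theorem 1.1] using one comparison of likelihoods and one Chernoff bound. One clause of that theorem needs correcting. Its constants are said to depend only on an upper bound $\tau$ for the eigenvalues of the precision matrices, and Lemma 2 below shows that this is false. The constant in the exponent must depend on the lower bound $s$. We obtain the same inequality with the best possible power of $s$, and we need no upper bound $\tau$.

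### Notations

From here on, $\boldsymbol U,\Theta^l,\Omega^k$ are the true parameters, which are feasible for (1). Hats denote estimates.

1. $\Sigma^l=(\Theta^l)^{-1}$: the covariance matrix of group $l$.
2. $S^k=n_k^{-1}\sum_{m=1}^{n_k}X_{km}X_{km}^T$: the sample covariance of category $k$, where $X_{k1},\dots,X_{kn_k}$ are i.i.d. $\mathcal N(0,(\Omega^k)^{-1})$. This is the sampling model of [1, Lemma 3]. We write $n=\min_k n_k$.
3. $D_{al}=\#\{k:u_{ka}=\hat u_{kl}=1\}$: the entries of the confusion matrix.
4. $MCR(\hat{\boldsymbol U},\boldsymbol U)=\max_{l,\,a\ne a'}\min\{D_{al},D_{a'l}\}$: the error measure that [1] adapts from Wang and Zeng [2]. It is positive exactly when some estimated group contains categories from two true groups.
5. $\delta=\min_{a\neq a'}\min_{i,j}(\Sigma^a_{ij}-\Sigma^{a'}_{ij})^2$: the separation between groups.
6. $\varphi_{\min}$: the smallest eigenvalue. The Frobenius, operator and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\max}$. The positive semidefinite order is $\preceq$.

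**Theorem 1.1.** *In the Gaussian model above, assume $\min_l\varphi_{\min}(\Theta^l)>s>0$ and $\delta>0$. Let $(\hat{\boldsymbol U},\{\hat\Theta^l\})$ be a minimizer of (1), or any feasible point at which $Q$ is no larger than at the true parameters. Then*

$$
\mathbb P\big(MCR(\hat{\boldsymbol U},\boldsymbol U)>0\big)\le 2\exp\left(-\frac{ns^2\delta}{128Kp}\right)\le 2\exp\left(-\frac{ns^4\delta^2}{128K}\right). \tag{2}
$$

*In particular, with $C_1=2$ and $C_2=s^8/128$, every $\epsilon\in[0,1]$ satisfies*

$$
\mathbb P\big(MCR(\hat{\boldsymbol U},\boldsymbol U)\ge\epsilon\big)\le C_1\exp\left(-\frac{C_2\,n\,\epsilon^2\delta^2}{s^2K^2r^2b^2\max_l\|\Theta^l\|_{\max}^2}\right). \tag{3}
$$

Inequality (3) is the bound stated in [1]. The constants there come from [1, Lemma 3], where $\tau$ bounds the eigenvalues of the *covariance* matrix. Under the theorem's hypothesis, that role is played by $1/s$. Whenever $1/s\le\tau$, we may take $C_2=1/(128\tau^8)$, and the statement of [1] holds as printed.

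*Proof.* Let $R_k=(\Omega^k)^{1/2}$, and define the relative sampling and estimation errors

$$
E_k=R_kS^kR_k-I,\qquad H_k=R_k^{-1}\hat\Omega^kR_k^{-1}-I.
$$

Let $E$ and $H$ be the block diagonal matrices with these blocks, and put $h=\|H\|_F$.

1. **The sampling error controls the estimation error.** Each eigenvalue $x$ of $H$ lies in $(-1,h]$, so
   $$
   x-\log(1+x)=\int_0^1\frac{tx^2}{1+tx}\,dt\ge\frac{x^2}{2(1+h)}.
   $$
   Summing over the eigenvalues and applying Cauchy–Schwarz to $\operatorname{tr}(EH)$ gives
   $$
   \begin{aligned}
   0&\ge Q(\hat{\boldsymbol U},\{\hat\Theta^l\})-Q(\boldsymbol U,\{\Theta^l\})\\
   &=\operatorname{tr}H-\log\det(I+H)+\operatorname{tr}(EH)\ \ge\ \frac{h^2}{2(1+h)}-h\|E\|_F.
   \end{aligned}
   $$
   Hence $h/(1+h)\le2\|E\|_F$.

2. **A misclassification forces a large error.** If $MCR>0$, two categories $k,k'$ from true groups $a\ne a'$ have the same fitted covariance $\hat\Sigma=(\hat\Omega^k)^{-1}=(\hat\Omega^{k'})^{-1}$. The matrices $\hat\Sigma^{-1/2}\Sigma^a\hat\Sigma^{-1/2}$ and $I+H_k$ are both similar to $\Sigma^a\hat\Omega^k$, so they have the same eigenvalues. These lie in $[1-h,1+h]$. The same holds for $a'$ and $k'$, so
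   $$
   \Sigma^a\preceq(1+h)\hat\Sigma,\qquad \Sigma^{a'}\succeq(1-h)\hat\Sigma.
   $$
   Thus $\Sigma^{a'}\succeq\frac{1-h}{1+h}\Sigma^a$, an inequality that is trivial when $h\ge1$. By part 1 and $\Sigma^a\preceq I/s$,
   $$
   \Sigma^a-\Sigma^{a'}\preceq\frac{2h}{1+h}\,\Sigma^a\preceq\frac{4\|E\|_F}{s}\,I.
   $$
   Exchanging $a$ and $a'$ shows that $s\|\Sigma^a-\Sigma^{a'}\|_{\rm op}\le4\|E\|_F$.

For any $a\ne a'$, each column of $\Sigma^a-\Sigma^{a'}$ has length at least $\sqrt{p\delta}$, and both covariances lie between $0$ and $I/s$. Therefore

$$
s\sqrt{p\delta}\le s\|\Sigma^a-\Sigma^{a'}\|_{\rm op}\le1. \tag{4}
$$

By part 2, $MCR>0$ implies $\|E\|_F\ge s\sqrt{p\delta}/4$. Lemma 1 below now gives the first inequality in (2). The second holds because $1/p\ge s^2\delta$ by (4).

Finally, (3) is trivial for $\epsilon=0$. For $\epsilon>0$, its exponent is the last exponent in (2) multiplied by

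$$
\frac{\epsilon^2}{Kr^2b^2}\cdot\frac{s^2}{\max_l\|\Theta^l\|^2_{\max}}.
$$

This factor is at most $1$, since $b>|\Theta^1|_1\ge1$ and $\Theta^1_{11}>s$. So (3) follows from (2). $\square$

The proof of (2) uses the sparsity constraint only through the feasibility of the true parameters. It therefore also applies if $|\cdot|_1$ is read as the entrywise $\ell_1$ norm. In that case $b>\Theta^1_{11}>s$, and (3) holds with $C_2=s^{10}/128$.

**Earlier work.** The only earlier argument for (3) known to us is the one in [1]. It eliminates $\{\Theta^l\}$, introduces a population objective, bounds its gap through the confusion matrix, and compares the two objectives uniformly over memberships. The proof above needs none of these steps. It also avoids two errors in that argument: the use of the unconstrained minimizer in a constrained problem, which comments in [1] already flag, and the treatment of the concave function $\log\det$ as convex.

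The individual tools are standard. Expanding the Gaussian likelihood around the truth follows Rothman et al. [3], and the block diagonal notation appears in Saegusa and Shojaie [4]. The lower bound in part 1 is a form of the self-concordance inequality for $-\log\det$ [5, Section 4.1]; see [6] for self-concordance in estimation. Passing from accurate fitted parameters to correct labels is familiar from the analysis of $k$-means, as in [7]. Lemma 1 combines the usual Chernoff bound with Jensen's inequality. No result from these papers is assumed.

### Useful lemmas

**Lemma 1.** *For the matrix $E$ above and $0\le t\le1$,*

$$
\mathbb P(\|E\|_F\ge t)\le2\exp\left(-\frac{nt^2}{8Kp^2}\right).
$$

*Proof.* List the $N=Kp^2$ entries of $E_1,\dots,E_K$ as $Y_1,\dots,Y_N$. Since $R_kX_{km}\sim\mathcal N(0,I)$, each $Y_i$ is an average of at least $n$ independent copies of either $g^2-1$ or $gg'$, where $g,g'$ are independent standard normals. For $|u|\le1/4$,

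$$
\mathbb Ee^{u(g^2-1)}=\frac{e^{-u}}{\sqrt{1-2u}}\le e^{2u^2},\qquad \mathbb Ee^{ugg'}=\frac1{\sqrt{1-u^2}}\le e^{2u^2},
$$

because $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. Hence $\mathbb E\cosh(\lambda Y_i)\le e^{2\lambda^2/n}$ for $0\le\lambda\le n/4$.

The function $x\mapsto\cosh(\lambda\sqrt x)$ is convex on $[0,\infty)$, as its power series has nonnegative coefficients. Applying Jensen's inequality to the average of $Y_1^2,\dots,Y_N^2$ gives

$$
\mathbb E\cosh\left(\frac{\lambda\|E\|_F}{\sqrt N}\right)\le\frac1N\sum_{i=1}^N\mathbb E\cosh(\lambda Y_i)\le e^{2\lambda^2/n}.
$$

By Markov's inequality, $\mathbb P(\|E\|_F\ge t)\le2\exp(2\lambda^2/n-\lambda t/\sqrt N)$. Take $\lambda=nt/(4\sqrt N)$. $\square$

The next lemma is not used in the proof of Theorem 1.1. It shows that the correction to the constant is necessary.

**Lemma 2.** *Fix $\tau=2$ and $0<s\le1/4$. Suppose that (3) holds with constants $C_1,C_2>0$ for all sample sizes and all models with $\delta>0$ whose precision matrices have eigenvalues in $(s,\tau)$. Then $C_2\le cs^8$ for an absolute constant $c$. In particular, $C_2$ cannot depend on $\tau$ alone.*

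*Proof.* Put $v=1/(4s)\ge1$. Take $p=1$, $K=3$, $r=b=2$, and three independent samples of size $n$ with variances $v,v,2v$. The true precisions are $4s$ and $2s$, both in $(s,\tau)$, and $\delta=v^2$. At $\epsilon=1$, the right side of (3) equals $C_1\exp(-C_2nv^8/9)$.

Consider the event that all squared observations lie in $[5v,6v]$ for category 1, and in $[v,2v]$ for categories 2 and 3. Its probability is $q^n$, where $q\in(0,1)$ depends on neither $v$ nor $n$.

For the partition that pairs categories $i$ and $j$, the best fitted variances are the within-group averages of the $S^k$. The resulting objective value is

$$
3+\sum_{k=1}^3\log S^k+\log\frac{(S^i+S^j)^2}{4S^iS^j}.
$$

This is strictly increasing in $\max(S^i,S^j)/\min(S^i,S^j)$. On our event, that ratio is at most $2$ for the pair $\{2,3\}$ and at least $5/2$ for the other pairs. Fitting one variance to all three categories does no better than pairing $\{1,2\}$. The fit that pairs $\{2,3\}$ has two distinct variances, so it is feasible and is the minimizer. Thus $MCR=1$ on this event.

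It follows that $q^n\le C_1\exp(-C_2nv^8/9)$ for every $n$. Taking logarithms, dividing by $n$ and letting $n\to\infty$ gives $C_2\le9\log(1/q)\,(4s)^8$. $\square$
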